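# The Price of Coordinate Momentum in Muon: Tight Bounds for Zero-Order JAGUAR Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zero-order methods JAGUAR SignSGD and JAGUAR Muon of Petrov et al. (2025) keep a table of partial derivatives and refresh one entry per iteration. We determine their worst-case complexity with an exact oracle, both under Euclidean smoothness and under smoothness in each method's own norm. Write $K=L\delta/\varepsilon^2$, and consider $m\times n$ matrices with $m\ge n$. Under Euclidean smoothness, the published rate for SignSGD is tight, while the rate for Muon improves from $m^{3/2}n^2K$ to a tight $mn^2K$. Under $\ell_\infty$ smoothness, SignSGD pays nothing for the staleness of its table. Our main result is that Muon does pay. Under spectral smoothness its complexity is $\widetilde\Theta(mn^{3/2}K)$, and the lower bound holds for every stepsize, momentum and smoothing parameter. Without the table, $\mathcal O(mnK)$ evaluations suffice. Coordinate momentum therefore slows zero-order Muon down by a factor of $\sqrt n$, up to logarithms.

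## 1 Introduction

Adapting a large model to a new task amounts to solving

$$f^*:=\inf_X\big\{f(X):=\mathbb E_{\xi}[f(X,\xi)]\big\},$$

where $X$ collects $d$ parameters and $\xi$ is a data sample. Two popular first-order (FO) methods for this problem are SignSGD [Bernstein et al., 2018] and Muon [Jordan et al., 2024]. They perform steepest descent in the $\ell_\infty$ norm and the spectral norm, respectively. When smoothness is measured in these norms, their noiseless rates contain no dimension factor.

If backpropagation does not fit in memory, one can use zero-order (ZO) methods [Malladi et al., 2023]. For a one-hot direction $E_e$, two noisy function values give the estimate

$$\widetilde\nabla_e f(X,\xi)=\frac{\hat f(X+\tau E_e,\xi)-\hat f(X-\tau E_e,\xi)}{2\tau}.\tag{1}$$

A whole gradient costs $2d$ values. Petrov et al. [2025] instead evaluate (1) at one random entry, mix the result into a stored table, and step along the sign or polar factor of the table. They present this as an efficient replacement for the full coordinate estimator, and analyze the two methods in parallel under Euclidean smoothness.

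A table entry is typically $d$ iterations old. One might therefore expect both analyses to improve to $d$ times the FO rate in the appropriate norm. We prove this for SignSGD and disprove it for Muon. The reason is that the entries have *different* ages. A rank-one change in the gradient is recorded as a random matrix of high rank, and orthogonalization lets this matrix drown out the useful signal.

## 2 Related Work and Our Contributions

**ZO estimators.** The JAGUAR table is due to Veprikov et al. [2024]. Petrov et al. [2025] added momentum and proved the upper bounds in Table 1. Other ZO versions of Muon use subspace, entrywise or low-rank probes [Lang et al., 2026; Xie, 2026].

**Geometry of SignSGD and Muon.** FO rates under non-Euclidean smoothness appear in Balles et al. [2020], Pethick et al. [2025] and Kovalev [2025]. Tao et al. [2026] prove matching lower bounds for every fixed tuning by lifting SignSGD instances to matrices. We use such a lifting in Theorem 2. It cannot give Theorem 3, which separates the two methods.

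**Compressed Muon.** With no momentum and exact partial derivatives, JAGUAR Muon is single-worker EF21-Muon [Gruntkowska et al., 2025] with a compressor that keeps one random entry. The deterministic theory of EF21-Muon assumes a compressor that contracts the nuclear norm. Smirnova and Kravatskiy [2026] encounter a square-root-of-rank penalty in an *upper* bound for sign compression, which contracts only the Euclidean norm. Their divergence examples concern other update rules. It is classical that coordinate masks can inflate Schatten norms [Gordon and Lewis, 1974]. This alone gives no lower bound on running time, because the method chooses its own trajectory and can use momentum to average errors.

**ZO lower bounds.** Xia and Yuan [2026] and Peng et al. [2026] prove lower bounds for general ZO algorithms under Euclidean smoothness. No bound valid for all algorithms can detect the loss studied here, since simpler methods avoid it (Proposition 1).

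*Table 1. Oracle calls with the best tuning and an exact oracle, in units of $K=L\delta/\varepsilon^2$.*

| Method | Smoothness | Petrov et al. | This paper |
|---|---|---|---|
| JAGUAR SignSGD | Euclidean | $\mathcal O(d^2)$ | $\Theta(d^2)$ |
| JAGUAR SignSGD | $\ell_\infty$ | – | $\Theta(d)$ |
| JAGUAR Muon | Euclidean | $\mathcal O(m^{3/2}n^2)$ | $\Theta(mn^2)$ |
| **JAGUAR Muon** | **spectral** | – | $\widetilde\Theta(mn^{3/2})$ |
| Muon without a table | spectral | – | $\mathcal O(mn)$ |

### 2.1 Our Contributions

- We prove that JAGUAR Muon needs $\widetilde\Omega(mn^{3/2}K)$ iterations under spectral smoothness, for every tuning (Theorem 3). To our knowledge, this is the first proof that entrywise staleness costs Muon a power of the matrix size.
- We give matching upper bounds and settle the other three JAGUAR rows of Table 1 (Theorems 1 and 2). The upper bounds also improve the published stochastic rates.
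- We show that the memoryless ZO-Muon baseline of Petrov et al. has better worst-case complexity than JAGUAR Muon in this setting (Proposition 1).

## 3 Main results

### 3.1 Preliminaries

**Notations.** We write $\|\cdot\|_p$ for entrywise norms, $\|\cdot\|$ for the spectral norm, $\|\cdot\|_{\mathcal S_1}$ for the nuclear norm, and $\sigma_i(M)$ for the $i$-th largest singular value. If $M=U\Sigma V^\top$ is the SVD restricted to nonzero singular values, then $\mathrm{Pol}(M)=UV^\top$. As in the analysis of Petrov et al., Muon uses this exact limit of the Newton–Schulz iteration. We treat the two methods together:

| | Space | $\mathrm{Dir}$ | $\lVert\cdot\rVert_\circ$ | $\lVert\cdot\rVert_\star$ | $\nu$ |
|---|---|---|---|---|---|
| SignSGD | $\mathbb R^d$ | sign | $\ell_\infty$ | $\ell_1$ | $d$ |
| Muon | $\mathbb R^{m\times n}$, $m\ge n$, $d=mn$ | Pol | spectral | $\mathcal S_1$ | $n$ |

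In both cases $\|\cdot\|_\star\le\sqrt\nu\,\|\cdot\|_2$. We take $X^0=0$, assume $f(0)-f^*\le\delta$, and put $K=L\delta/\varepsilon^2$.

**Assumption 1 (Smoothness).** We have $\mathbb E L(\xi)^2\le L^2$, and one of the following holds for all $X,Y$.

- (E), Euclidean: $\|\nabla f(X,\xi)-\nabla f(Y,\xi)\|_2\le L(\xi)\|X-Y\|_2$.
- (N), native: $\|\nabla f(X,\xi)-\nabla f(Y,\xi)\|_\star\le L(\xi)\|X-Y\|_\circ$.

**Assumption 2 (Gradient variance).** $\mathbb E\|\nabla f(X,\xi)-\nabla f(X)\|_2^2\le\sigma^2$.

**Assumption 3 (Oracle noise).** $\mathbb E|\hat f(X,\xi)-f(X,\xi)|^2\le\Delta^2$.

The oracle is *exact* if $\hat f(X,\xi)=f(X,\xi)=f(X)$.

> **Algorithm 1** (JAGUAR SignSGD and JAGUAR Muon [Petrov et al., 2025]).
> Parameters: $\gamma,\tau>0$, $\beta\in[0,1)$, $T\ge1$. Put $\alpha=1-\beta$ and $M^{-1}=0$. For $t=0,\dots,T$:
> 1. Draw a uniform entry $e_t$ and an independent sample $\xi^t$.
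> 2. Set $M^t_{e_t}=\beta M^{t-1}_{e_t}+\alpha\widetilde\nabla_{e_t}f(X^t,\xi^t)$, and keep the other entries.
> 3. Set $X^{t+1}=X^t-\gamma\,\mathrm{Dir}(M^t)$.
>
> Return $X^{N(T)}$, with $N(T)$ uniform on $\{1,\dots,T\}$.

### 3.2 Sharper Rates for JAGUAR SignSGD and JAGUAR Muon

Let $\Lambda=\nu L$ under (E). Under (N), let $\Lambda=L$ for SignSGD and $\Lambda=\sqrt n\,L$ for Muon.

**Lemma 1.** Under Assumptions 1–3,

$$\mathbb E\|M^t-\nabla f(X^t)\|_\star\le\frac{2d\Lambda\gamma}{\alpha}+\sqrt{\alpha\nu}\,\sigma+\sqrt{\nu d}\Big(L\tau+\frac\Delta\tau\Big)+\Big(1-\frac{\alpha}{2d}\Big)^t\Lambda\sqrt{\frac{2\delta}{L}}.$$

**Theorem 1.** Let Assumptions 1–3 hold, and let $C\sqrt{\nu dL\Delta}\le\varepsilon\le\sqrt{L\delta}$ for a large absolute constant $C$. With suitable parameters, Algorithm 1 achieves $\mathbb E\|\nabla f(X^{N(T)})\|_\star\le\varepsilon$ with

$$T=\mathcal O\left[\frac{d\Lambda\delta}{\varepsilon^2}\Big(1+\frac{\nu\sigma^2}{\varepsilon^2}\Big)\right].$$

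**Theorem 2.** Let $d\ge20$ and $K\ge256$. Suppose $T\le d\nu K/480$ in case (E), or $T\le dK/480$ in case (N). For either method and all $\gamma,\beta,\tau$, some convex $f$ with an exact oracle satisfies the assumptions and has $\mathbb E\|\nabla f(X^{N(T)})\|_\star>\varepsilon$.

**Discussion.** Under the assumptions of Petrov et al., Theorem 1 saves a factor $d$ in the stochastic term for SignSGD and a factor $\sqrt m$ in the noiseless term for Muon. Theorem 2 shows that the noiseless term is now tight in three of the four cases. In the fourth, Muon under (N), a gap of $\sqrt n$ remains. It enters the proof through a comparison of norms, but it turns out to be a property of the method.

### 3.3 A Lower Bound for JAGUAR Muon under Spectral Smoothness

**Theorem 3.** There is an absolute constant $n_0$ with the following property. Put $\ell=\log(mnK)$, and suppose $K\ge n\ge\max\{n_0,\ell^{120}\}$. For all $\gamma,\tau>0$, all $\beta\in[0,1)$ and all

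$$T\le\frac{mn^{3/2}}{\ell^{60}}\cdot\frac{L\delta}{\varepsilon^2},$$

there is an $f$ satisfying (N) and $f(0)-f^*\le\delta$ on which JAGUAR Muon with an exact oracle has

$$\mathbb E\|\nabla f(X^{N(T)})\|_{\mathcal S_1}>\varepsilon.$$

The function $f$ depends on $X$ through at most two linear forms.

**Proposition 1.** Assume (N), an exact oracle and $K\ge1$. Each of the following methods achieves $\mathbb E\|\nabla f\|_{\mathcal S_1}\le\varepsilon$ at a uniformly chosen iterate with $\mathcal O(mnK)$ oracle calls:

- (a) Muon with all $d$ differences (1) recomputed at each step;
- (b) ZO-Muon in the limit $\tau\to0$, that is, $X^{t+1}=X^t-\gamma\,\mathrm{Pol}(\langle\nabla f(X^t),E^t\rangle E^t)$ with standard Gaussian matrices $E^t$.

**Discussion.** Theorems 1 and 3 give the complexity $\widetilde\Theta(mn^{3/2}K)$. When $n<\ell^{120}$, Theorem 2 already gives the lower bound up to a constant. The hard functions have curvature in at most two directions, so assuming a low-rank Hessian would not remove the loss.

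The main instance is convex and has three parts. One entry of $X$ keeps overshooting its optimum. This makes a rank-one part of the gradient oscillate, which fills the table with high-rank noise. The noise then slows progress along a flat direction to $\widetilde{\mathcal O}(\varepsilon/(Ld\sqrt n))$ per step. A larger stepsize creates proportionally more noise, so $\gamma$ cancels.

Momentum reduces the noise by a factor $\sqrt\alpha$. The central step of the proof shows that it also enlarges the oscillation by $1/\sqrt\alpha$, up to logarithms, so $\beta$ cancels too. A second instance covers $\alpha$ below roughly $n^{-1/2}$.

**Remark 1.** The lower bounds concern Algorithm 1 with parameters that are constant in time. We do not claim that the $\sigma$-term of Theorem 1 is tight. The exponent 60 is not optimized, and Theorem 3 is an asymptotic separation.

## Appendix A. Proofs of the Upper Bounds and Theorem 2

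### A.1 Proof of Lemma 1

The table is linear in its inputs. Write $M=M_1+M_2+M_3$, where the three tables receive the true partial derivative, the sampling error and the finite-difference error.

The sampling error is conditionally centered, so

$$\mathbb E\|M_2^t\|_2^2\le\Big(1-\frac{1-\beta^2}d\Big)\mathbb E\|M_2^{t-1}\|_2^2+\frac{\alpha^2\sigma^2}d.$$

Hence $\mathbb E\|M_2^t\|_2^2\le\alpha\sigma^2$. Each finite-difference error has root mean square at most $L\tau+\Delta/\tau$. By convexity, $\mathbb E\|M_3^t\|_2^2\le d(L\tau+\Delta/\tau)^2$.

Put $G^t=\nabla f(X^t)$. We obtain $M_1^t-G^t$ by multiplying one uniform entry of $M_1^{t-1}-G^t$ by $\beta$. For $p\in\{1,2\}$, the quantity $a_t=(\mathbb E\|M_1^t-G^t\|_p^p)^{1/p}$ therefore satisfies

$$a_t\le\Big(1-\frac\alpha{2d}\Big)a_{t-1}+\sup\|G^t-G^{t-1}\|_p,\qquad a_0\le\|G^0\|_p.$$

For SignSGD under (N), take $p=1$. The supremum is then at most $\Lambda\gamma$. In the other cases take $p=2$, for which it is at most $\Lambda\gamma/\sqrt\nu$. In every case $\|G^0\|_p\le\sqrt{2L\delta}$. Unroll the recursion and convert Euclidean norms using $\|\cdot\|_\star\le\sqrt\nu\|\cdot\|_2$. ∎

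### A.2 Proof of Theorem 1

We use the standard descent argument [Sun et al., 2023; Petrov et al., 2025]. Since $\langle G,\mathrm{Dir}(M)\rangle\ge\|G\|_\star-2\|G-M\|_\star$,

$$f(X^{t+1})\le f(X^t)-\gamma\|G^t\|_\star+2\gamma\|G^t-M^t\|_\star+\Lambda\gamma^2/2.\tag{2}$$

Summing and applying Lemma 1 gives

$$\mathbb E\|\nabla f(X^{N(T)})\|_\star=\mathcal O\left[\frac\delta{\gamma T}+\frac{d\Lambda\sqrt{\delta/L}}{\alpha T}+\frac{d\Lambda\gamma}\alpha+\sqrt{\alpha\nu}\,\sigma+\sqrt{\nu d}\Big(L\tau+\frac\Delta\tau\Big)\right].$$

For a small constant $c$, take $\alpha=\min\{1,c\varepsilon^2/(\nu\sigma^2)\}$, $\gamma=c\alpha\varepsilon/(d\Lambda)$ and $\tau=c\varepsilon/(L\sqrt{\nu d})$. ∎

### A.3 Proof of Proposition 1

Under (N), the last term of (2) can be replaced by $L\gamma^2/2$. With $\gamma=\varepsilon/(2L)$ and small $\tau$, method (a) therefore needs $\mathcal O(K)$ steps.

For (b), fix $G$ with $\|G\|_2=1$, and put $a=\langle G,E\rangle$ and $b=\langle G,\mathrm{Pol}(E)\rangle$. Invariance under signed permutations of rows and columns gives

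$$\mathbb Eb^2=\frac1m,\qquad \mathbb E[ab]=\frac{\mathbb E\|E\|_{\mathcal S_1}}d\ge\frac{(\mathbb E\|E\|_2)^2}{d\,\mathbb E\|E\|}\ge\frac1{4\sqrt m}.$$

The function $\psi(x)=\mathbb E[b\mid a=x]$ is the derivative of the even convex function $x\mapsto\mathbb E[\|E\|_{\mathcal S_1}\mid a=x]$. Thus $x\psi(x)\ge0$. Hölder's inequality gives $\mathbb E[ab]\le(\mathbb E|\psi(a)|)^{1/2}(3/m)^{1/4}$, so

$$\mathbb E[\mathrm{sign}(a)\,b]=\mathbb E|\psi(a)|\ge\frac1{28\sqrt m}.$$

Each step therefore decreases $f$ in expectation by at least $\gamma\|\nabla f\|_{\mathcal S_1}/(28\sqrt d)-L\gamma^2/2$. Take $\gamma=\varepsilon/(28L\sqrt d)$ and sum. ∎

### A.4 Proof of Theorem 2

Put $\kappa=L\gamma d/\varepsilon$. We first use functions of a single entry $x$.

*Short runs: $\kappa T\le dK/16$.* Let

$$\bar x=\frac\delta{16\varepsilon},\qquad\varphi(x)=4\varepsilon\sqrt{\bar x^2+(x+2\bar x)^2}.\tag{3}$$

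Then $0\le\varphi''\le L/4$, $|\varphi'|\le4\varepsilon$ and $\varphi(0)-\min\varphi\le\delta/2$. Also $\varphi'>2\varepsilon$ on $[-\bar x,\infty)$. Since $\gamma T\le\bar x$, the iterates stay in this interval.

*Large steps: $\kappa\ge30$, any $T$.* Use $\frac L2(x+x_0)^2$, where $Lx_0\in(10\varepsilon,11\varepsilon)$ and $x_0\notin\mathbb Q(\beta,\gamma)$. The last condition keeps the table entry nonzero once it has been sampled. Put $j=\lfloor d/4\rfloor\ge d/5$.

If $T\le2j$, then with probability at least $1/2$ the entry is not sampled before time $T$, and the claim follows. Otherwise fix $1\le t\le T-j$. With probability at least $3/4$, the entry is not sampled at times $t,\dots,t+j-1$. It then either is still at its starting point or moves by $\gamma j$. In both cases the absolute derivatives at times $t$ and $t+j$ sum to at least $6\varepsilon$. Averaging over $t$ gives an expected derivative of at least $\frac14\cdot\frac34\cdot6\varepsilon>\varepsilon$.

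If $T\le dK/480$, one of the two cases applies. This proves the claim for (N). For (E), sum $\nu$ copies of the instance for $(\delta/\nu,\varepsilon/\nu)$, placed on all coordinates for SignSGD and on the diagonal for Muon. On diagonal tables, Pol acts as sign. ∎

## Appendix B. Technical Lemmas for Theorem 3

From now on the hypotheses of Theorem 3 hold, and $\lesssim$ hides absolute constants. By enlarging $n_0$, we may assume that $\ell$ exceeds any given constant. Note that $T\le e^{2\ell}$. Put

$$R=\lfloor n/2\rfloor,\qquad r=\lfloor n/\ell^{80}\rfloor.$$

The *block* consists of rows $2,\dots,R+1$ and columns $2,\dots,r+1$. Let $u$ and $v$ be the unit vectors that are positive and constant on these rows and columns, and zero elsewhere.

**Lemma 2 (Matrix Freedman inequality [Tropp, 2011, Corollary 1.3]).** Let $P_t=\sum_{s\le t}F_s$ be a $d_1\times d_2$ martingale with $\|F_s\|\le b$. Its variation at time $t$ is the larger of $\|\sum_{s\le t}\mathbb E_{s-1}F_sF_s^\top\|$ and $\|\sum_{s\le t}\mathbb E_{s-1}F_s^\top F_s\|$. The probability that, at some time, $\|P_t\|\ge x$ while the variation is at most $V$ is at most

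$$(d_1+d_2)\exp\Big(-\frac{x^2/2}{V+bx/3}\Big).$$

**The good event.** Except with probability $e^{-20\ell}$, Lemma 2 gives $\|P_t\|\lesssim\sqrt{\ell V}+\ell b$ whenever the variation is at most $V$. We apply it to every martingale below, for all deterministic first and last times. A predictable coefficient is replaced by zero if it exceeds its stated bound. There are fewer than $e^{10\ell}$ applications, so all of them succeed with probability greater than $1/2$.

We work on this event, where the estimates also hold on random time intervals. In particular, each entry waits $\lesssim\ell d$ steps for its next sample, and is sampled $\lesssim x+\ell$ times in any $xd$ consecutive steps.

**Lemma 3.** If $\|W-quv^\top\|\le\rho$ with $\rho>0$, then

$$|u^\top\mathrm{Pol}(W)v-\mathrm{sign}\,q|\lesssim\min\{1,\rho^2/q^2\}.$$

*Proof.* We may assume $q\ge4\rho$. Let $(\sigma_1,u_1,v_1)$ be a top singular triple of $W$, so $\sigma_1\ge3q/4$. The equations $Wv_1=\sigma_1u_1$ and $W^\top u_1=\sigma_1v_1$ show that the sines of the angles between $u,u_1$ and between $v,v_1$ are at most $\eta=\rho/\sigma_1$. Also $(u^\top u_1)(v^\top v_1)\ge(\sigma_1-\rho)/q>0$. The top pair thus contributes at least $1-\eta^2$ to $u^\top\mathrm{Pol}(W)v$. The rest of $\mathrm{Pol}(W)$ is a contraction from $v_1^\perp$ to $u_1^\perp$, and contributes at most $\eta^2$ in absolute value. ∎

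**The normalized table.** Let $w_t$ be a scalar determined before $e_t$ is drawn. Put $I_{e,t}=\mathbf 1\{e_t=e\}$ and $\zeta_{e,t}=I_{e,t}-1/d$. Starting from $p_{e,-1}=q_{-1}=0$, define

$$\begin{aligned}y_{e,t}&=w_t-\alpha p_{e,t-1},& p_{e,t}&=p_{e,t-1}+I_{e,t}\,y_{e,t},\\ \bar y_t&=w_t-\alpha q_{t-1},& q_t&=q_{t-1}+\bar y_t/d.\end{aligned}$$

Thus $\alpha p_e$ is a table entry fed with $w$, and $\alpha q$ is its averaged version. The difference $z_{e,t}=p_{e,t}-q_t$ satisfies

$$z_{e,t}=(1-\alpha/d)z_{e,t-1}+\zeta_{e,t}\,y_{e,t},\qquad y_{e,t}=\bar y_t-\alpha z_{e,t-1}.\tag{4}$$

Let $Z_t$ be the $R\times r$ matrix of the $z_{e,t}$ in the block, padded with zeros when needed. Let $\lambda_t=\frac1d\sum_{s=0}^t(1-\alpha/d)^s\le1/\alpha$.

**Lemma 4.** Fix $b,V>0$, and suppose $|y_{e,s}|\le b$ for all $e$ and all $s\le t$.

(i) We have $|z_{e,t}|\lesssim b\sqrt{\ell/\alpha}+b\ell$ and $\|Z_t\|\lesssim b\sqrt{\ell R(1+\lambda_t)}$.

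(ii) If also $\frac1d\sum_{t-d/\alpha<s\le t}y_{e,s}^2\ge V$ for every $e$, then

$$\sigma_r(Z_t)^2\ge RV/16-\mathcal O\big(\ell\sqrt{Rr}\,b^2/\alpha\big).$$

*Proof.* By (4), $Z_t=\sum_{s\le t}F_s$, where $F_s$ has entries $(1-\alpha/d)^{t-s}\zeta_{e,s}y_{e,s}$. With $b_s=(1-\alpha/d)^{t-s}b$,

$$\|F_s\|\le2b_s,\qquad\mathbb E_{s-1}F_sF_s^\top\preceq\frac{rb_s^2}dI,\qquad\mathbb E_{s-1}F_s^\top F_s\preceq\frac{Rb_s^2}dI.$$

Since $\sum b_s^2/d\le b^2\lambda_t$, part (i) follows from Lemma 2 applied to one entry and to the whole block. With $\bar V=b^2/\alpha$, the same lemma bounds every partial sum $P_s$ in norm by some $\Gamma\lesssim\sqrt{\ell R\bar V}$.

For (ii), expand

$$Z_t^\top Z_t=\underbrace{\sum\mathbb E_{s-1}F_s^\top F_s}_{①}+\underbrace{\sum\big(F_s^\top F_s-\mathbb E_{s-1}F_s^\top F_s\big)}_{②}+\underbrace{\sum\big(P_{s-1}^\top F_s+F_s^\top P_{s-1}\big)}_{③}.$$

Consider ①. With $I_{e,s}$ in place of $\zeta_{e,s}$ it would be diagonal, with entries at least $RV(1-\alpha/d)^{2d/\alpha}\ge RV/16$. Centering subtracts a matrix of norm at most $\sum Rrb_s^2/d^2\le\bar V$.

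The martingale ② has increments at most $4b^2$ and variation at most $4b^2R\bar V$. Its norm is therefore $\lesssim\bar V\sqrt{\ell R}$.

In ③, the increments $P_{s-1}^\top F_s$ have norm at most $2b\Gamma$. Their two conditional second moments have norms at most $rb_s^2\|P_{s-1}\|^2/d$ and $b_s^2\|P_{s-1}\|_2^2/d$. The variation is thus at most $r\bar V\Gamma^2$, and the norm of ③ is $\lesssim\ell\bar V\sqrt{Rr}$. ∎

## Appendix C. Proof of Theorem 3

### C.1 Reductions

We have $T\le2dK\sqrt r\,\ell^{-20}$. By the two instances of Section A.4, we may assume $\kappa T>dK/16$ and $\kappa<30$. Hence

$$\frac{\ell^{20}}{32\sqrt r}\le\kappa\le30.\tag{5}$$

If $\tau>4\varepsilon/L$, choose an integer $j\ge1$ such that $a=\tau/(j\pi)$ satisfies $La\in(\varepsilon,2\varepsilon]$. For $f=La^2\sin(X_{11}/a)$, all differences (1) vanish at $0$, so the method never moves. We may therefore assume $\tau\le4\varepsilon/L$.

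Write $\theta_t=u^\top\mathrm{Pol}(M^t)v\in[-1,1]$.

### C.2 A Convex Instance for $\alpha\ge\ell^8/\sqrt r$

With $\varphi$ from (3) and some $\omega\in(0,\gamma d)$, let

$$B=E_{11}+\tfrac12uv^\top,\qquad D=\frac1r\sum_{j=1}^rE_{R+1+j,\,1+j},$$

$$f(X)=\frac L8\big(\langle B,X\rangle+\omega\big)^2+\varphi(\langle D,X\rangle).$$

Since $\|B\|_{\mathcal S_1}=3/2$ and $\|D\|_{\mathcal S_1}=1$, condition (N) holds. By (5), the initial gap is at most $\delta$. The matrices $B$ and $D$ occupy different rows, so $\|\nabla f(X)\|_{\mathcal S_1}\ge|\varphi'(\langle D,X\rangle)|$. It suffices to show that $\langle D,X^t\rangle\ge-\bar x$ for all $t\le T$ on the good event.

Use the normalized table with $w_t=(\langle B,X^t\rangle+\omega)/(\gamma d)$. Call entry $(1,1)$ the *corner*, and omit the index $e$ for it. Central differences of a quadratic are exact, so

$$M^t=\frac{\alpha\kappa\varepsilon}4\,p_tE_{11}+W^t,\qquad W^t=\frac{\alpha\kappa\varepsilon}8\Big(q_tuv^\top+\frac{Z_t}{\sqrt{Rr}}\Big)+S^t.\tag{6}$$

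Here $S^t$ is supported on the entries of $D$, and $\|S^t\|\le4\varepsilon/r$. The corner shares no row or column with $W^t$. With $s_t=\mathrm{sign}\,p_t$ and $\chi_t=s_t+\theta_t/2$, we obtain $w_{t+1}=w_t-\chi_t/d$, and hence

$$y_{e,t+1}=(1-\alpha I_{e,t})y_{e,t}-\chi_t/d,\qquad\bar y_{t+1}=(1-\alpha/d)\bar y_t-\chi_t/d.\tag{7}$$

All these sequences start at $w_0\in(0,1)$.

**Choice of $\omega$.** We choose $\omega$ so that $p_t\ne0$ from the first sample of the corner onward. A real-analytic matrix function on a compact interval has a real-analytic SVD with signed singular values [Bunse-Gerstner et al., 1991]. Fix the sequence of sampled entries, and let $\omega$ range over $[0,2\gamma(T+d)]$. By induction on $t$, the trajectory agrees at each $\omega$ with one of finitely many analytic curves satisfying $\|X^t\|\le\gamma t$, one for each history of signs of the singular values.

On each curve, once the corner has been sampled, $p_t$ is analytic and positive at the right endpoint. It therefore has finitely many zeros. There are finitely many sample sequences, so all but finitely many $\omega$ are suitable. For such $\omega$, after the first sample of the corner, $\chi_t$ has the sign of $p_t$ and $\frac12\le|\chi_t|\le\frac32$.

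**Lemma 5.** For all $e$ and all $t\le T$, we have $|y_{e,t}|\le\ell^7/\sqrt\alpha$. If also $t\ge t_0:=d(\ell^2+1/\alpha)$, then

$$\frac1d\sum_{t-d/\alpha<s\le t}y_{e,s}^2\ge\ell^{-24}\alpha^{-2}.$$

We prove this in Section C.3. Together with Lemma 4(ii) and $\sqrt{r/R}\lesssim\ell^{-40}$, it gives $\sigma_r(Z_t)\ge\sqrt R/(\alpha\ell^{13})$ for $t\ge t_0$. The matrix $S^t$ occupies rows outside the block. Restricting (6) to vectors orthogonal to $v$ therefore yields

$$\sigma_{r-1}(W^t)\ge\frac{\kappa\varepsilon}{8\ell^{13}\sqrt r}.$$

For a singular triple $(\sigma_i,u_i,v_i)$ of $W^t$, the part of $u_i$ in the rows of $D$ equals $S^tv_i/\sigma_i$. Hence

$$|\langle D,\mathrm{Pol}(M^t)\rangle|\le\frac1r\sum_{i=1}^r\min\Big\{1,\frac{4\varepsilon}{r\sigma_i}\Big\}\le\frac1r+\frac{32\ell^{13}}{\kappa\sqrt r}\lesssim\frac{\ell^{13}}{\kappa\sqrt r}.$$

Since $\gamma=\kappa\varepsilon/(Ld)$, for all $t\le T$ we get

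$$|\langle D,X^t\rangle|\lesssim\gamma t_0+\frac{\varepsilon\ell^{13}T}{Ld\sqrt r}\lesssim\frac\delta\varepsilon\Big(\frac{\sqrt n}K+\ell^{-7}\Big).$$

As $K\ge n$, this is below $\bar x$ for large $n_0$.

### C.3 Proof of Lemma 5

First let $\alpha\ge\ell^{-10}$. By (7), $y_e$ changes by $\mathcal O(\ell)$ between samples of $e$ and is multiplied by $\beta$ at each sample. So $|y_{e,t}|\lesssim\ell/\alpha\le\ell^6/\sqrt\alpha$. Among the last $d$ steps, there are $\gtrsim d/\ell$ consecutive ones that sample neither $e$ nor the corner. There $y_e$ is monotone, with increments of size at least $1/(2d)$. The normalized sum is thus $\gtrsim\ell^{-3}\ge\ell^{-23}\alpha^{-2}$, as required.

Now let $\alpha<\ell^{-10}$. Put $J=1/\alpha$ and $A=\ell\sqrt J$, so that $\ell^6\le A\le J\ell^{-4}$. Let $t^*$ be the first time with $|y_t|>A$, or $T$ if there is no such time up to $T$. Steps 1–3 concern times $t\le t^*$, at which $|y_t|\le A+1$.

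**Step 1: the block follows its average.** By induction on $t$, using (4) and Lemma 4(i) with $b=2A$,

$$|y_{e,t}|\le2A,\qquad\alpha|z_{e,t}|+|y_{e,t}-y_t|+|\bar y_t-y_t|\lesssim\ell^{3/2}.\tag{8}$$

By the same lemma, (5) and (6),

$$\Big\|\frac{8W^t}{\alpha\kappa\varepsilon}-q_tuv^\top\Big\|\lesssim\frac{\ell^{3/2}}{\alpha\sqrt r}+\frac1{\alpha\kappa r}\lesssim\ell^{-13/2}.$$

Lemma 3 thus applies with $\rho=\ell^{-6}$.

**Step 2: the shape of an oscillation.** Let $t_1<t_2<\cdots$ be the *flips*, the times with $s_t\ne s_{t-1}$. Each flip is a sample of the corner. Put $Y_k=|y_{t_k}|$, so that $s_{t_k}y_{t_k}=Y_k\ge|p_{t_k}|$. A *sweep* is the interval from one flip to the next, cut off at $t^*$.

During the first $5Ad$ steps of a sweep, the product $\pi_t=\prod_{t_k\le j<t}(1-\alpha I_j)$ is at least $1-\mathcal O(\alpha A)\ge0.9$. By (7), the quantity $s_{t_k}y_t/\pi_t$ starts at $Y_k$ and decreases by between $1/(2d)$ and $2/d$ per step. This gives two facts.

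- (a) Every sweep has fewer than $5Ad$ steps. A complete sweep has $t_{k+1}-t_k\asymp d(Y_k+Y_{k+1})$, and $|y_t|\lesssim Y_k+Y_{k+1}$ on it.
- (b) The interval $t_k\le t\le t_k+Y_kd/4$, which we call the $k$-th *launch*, contains no further flip. On it, $0.45Y_k\le s_{t_k}y_t\le Y_k$. Its sum of $y_t^2/d$ is therefore $\gtrsim Y_k^3$.

Within a sweep, the second differences $q_{t+1}-2q_t+q_{t-1}=-(\chi_t+\alpha\bar y_t)/d^2$ have one sign and magnitude at least $1/(4d^2)$. So $q$ changes sign $\mathcal O(1)$ times, and lies in $[-x,x]$ for $\mathcal O(1+d\sqrt x)$ steps. Summing Lemma 3 over dyadic ranges of $|q_t|$ gives

$$\frac1d\sum_{\text{sweep}}|\theta_t-\mathrm{sign}\,q_t|\lesssim\sqrt\rho=\ell^{-3}.\tag{9}$$

**Step 3: an energy identity.** We adapt the Hamiltonian view of sign momentum from Chen et al. [2024]. Define

$$H_t=\tfrac12(1-\alpha I_t)^2y_t^2+|p_t|+\tfrac12\big(|q_t|-|z_t|\big).$$

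Since $z_t=p_t-q_t$, the last two terms sum to a number in $[\frac12|p_t|,\frac32|p_t|]$.

For any sequence $x$, put $h^x_t=|x_t|-x_t\,\mathrm{sign}\,x_{t-1}$. Then

$$|x_t|-|x_{t-1}|=(x_t-x_{t-1})\,\mathrm{sign}\,x_{t-1}+h_t^x.\tag{10}$$

We have $0\le h_t^x\le2|x_t-x_{t-1}|$, and $h^x_t=0$ unless the sign changes. By (7), the first term of $H$ has increment

$$-\frac{1-\beta^2}2I_ty_t^2-\frac{\chi_{t-1}y_t}d-\frac{\chi_{t-1}^2}{2d^2}.$$

Applying (10) to $p$, $q$ and $z$, and using (4), we find

$$H_t-H_{t-1}=c_t\zeta_ty_t-\frac{1-\beta^2}{2d}y_t^2+g_t-\tfrac12h_t^z+\eta_t,\tag{11}$$

where

$$\begin{aligned}c_t&=s_{t-1}-\tfrac12\mathrm{sign}\,z_{t-1}-\tfrac12(1-\beta^2)y_t,\\ g_t&=h_t^p+\tfrac12h_t^q+\frac\alpha{2d}\big(|z_{t-1}|+z_{t-1}\,\mathrm{sign}\,q_{t-1}\big),\\ \eta_t&=\frac{(\mathrm{sign}\,q_{t-1}-\theta_{t-1})\,y_t}{2d}-\frac{\chi_{t-1}^2}{2d^2}.\end{aligned}$$

The coefficient $c_t$ is predictable, $|c_t|\le2$, and $g_t\ge0$. By (8) and Step 2, the sum of $g_t+|\eta_t|$ over any sweep is $\lesssim\ell^{3/2}A$. By (a) and (9), the sum of $|\eta_t|$ over a complete sweep is $\lesssim\ell^{-3}(t_{k+1}-t_k)/d$.

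**Step 4: the amplitude never exceeds $A$.** Suppose $|y_{t^*}|>A$. Up to time $t_1$ we have $|y_t|\lesssim\ell$. So there is a last flip $t_k<t^*$ with $Y_k\le A/4$. Let $j\ge0$ further flips precede $t^*$. By (b), their launches end before $t^*$. Each contributes at most $-c\alpha A^3=-c\ell^2A$ to the second term of (11), for an absolute $c>0$.

We have $H_{t_k}\le A^2/16$ and $H_{t^*-1}\ge A^2/4$. Sum (11) between these times and apply Lemma 2:

$$\tfrac3{16}A^2+cj\ell^2A\lesssim\sqrt{\ell(j+1)A^3}+(j+1)\ell^{3/2}A\lesssim\ell^{-1/2}A^2+(j+1)\ell^{3/2}A.$$

This is impossible for large $\ell$. Hence $|y_t|\le A$ for all $t\le T$, and Steps 1–3 hold throughout. The first claim of the lemma follows from (8).

**Step 5: the oscillation cannot stay small.** Fix a window of length $Jd$ ending between $t_0$ and $T$. It begins after $t_1$. Suppose, for a contradiction, that

$$\frac1d\sum_{\text{window}}y_t^2\le V:=J^2\ell^{-6}.$$

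By (a), the flips in each quarter of the window have $\sum Y_k\gtrsim J$. Let $t_i$ be the first flip in the window, and let $t_j$ be a flip in the third quarter with the least $Y_j$. By (b), $V\gtrsim Y_j^2J$. Therefore $H_{t_j}\lesssim J\ell^{-6}$.

Let $\Phi(x)=(1+x)\log(1+x)-x$, a test function familiar from critical branching processes. A sweep contains $\mathcal O(A)$ samples of the corner, so $H_t\lesssim A^2$ and $0\le\Phi'(H_t)\le\ell$. With sums over $t_i<t\le t_j$, write

$$\Phi(H_{t_j})-\Phi(H_{t_i})=\underbrace{\sum\Phi'(H_{t-1})(H_t-H_{t-1})}_{①}+②.\tag{12}$$

Here ② is a sum of nonnegative Taylor remainders. The left side is at most $\ell H_{t_j}\lesssim J\ell^{-5}$.

*Consider ②.* The first quarter contains $\mathcal O(J)$ flips. For a small absolute $c_1$, those with $Y_k\ge c_1$ therefore still have $\sum Y_k\gtrsim J$. Their launches contain $\gtrsim Jd$ steps, not counting the flips themselves. Membership in this set of steps is predictable. By Lemma 2, the corner is sampled at $\gtrsim J$ of them.

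At such a sample, $|p|$ grows by $|y_t|$, so

$$H_t-H_{t-1}\ge\tfrac12|y_t|-\alpha A|y_t|-\mathcal O(A/d)\gtrsim Y_k.$$

During the launch, $|p_t|\lesssim Y_k(Y_k+\ell)$, and hence $1+H_t\lesssim\ell Y_k^2$. Since $\Phi''(x)=1/(1+x)$, each of these remainders is $\gtrsim1/\ell$. Thus $②\gtrsim J/\ell$.

*Consider ①.* Put $U=\sqrt{\ell V}+\ell A\lesssim J\ell^{-5/2}$. We first show that $\sum h_t^z\lesssim U$. At the first time in the sum with $h_t^z>0$, both $h_t^z$ and $|z_t|$ are $\mathcal O(A)$. From then on, (4) and Lemma 2 give $|z_t|\lesssim U$ within the window. Sum (10) for $z$ over the remaining times. The boundary terms and the martingale are $\mathcal O(U)$. So is the drift $\frac\alpha d\sum|z_{t-1}|$, because $\alpha J=1$. This proves the bound.

Now insert (11) into ① and drop $g_t\ge0$. The martingale has variation at most $4\ell^2V$ and increments at most $2\ell A$. Therefore

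$$-①\lesssim\ell\big(U+\alpha V+J\ell^{-3}\big)\lesssim J\ell^{-3/2}.$$

Equation (12) now gives $J/\ell\lesssim J\ell^{-3/2}$, a contradiction. So the normalized sum for the corner exceeds $V$. By (8), the sum for any entry is at least $V/2-\mathcal O(J\ell^3)\ge V/4$. ∎

### C.4 A Periodic Instance for $\alpha<\ell^8/\sqrt r$

Here the table averages out a periodic gradient, and the method runs past the stationary points. Related oscillating gradients appear in Tao et al. [2026] and Smirnova and Kravatskiy [2026].

Put $\mu=\ell^{20}/(32\kappa\sqrt r)$. By (5),

$$\mu\le1,\qquad\frac\alpha\kappa+\frac\kappa d+\frac\ell{r\mu}\lesssim\frac\mu\ell.\tag{13}$$

Let $g_0$ be the smallest nonnegative $\frac12$-Lipschitz function that is at least $40$ on $[-502,502]$ and at least $\mu$ on $[0,\kappa T/d+1]$. Define

$$g(x)=g_0(x)+20\sin(x/40),\qquad x(X)=-\frac L\varepsilon u^\top Xv,\qquad f(X)=-\frac{\varepsilon^2}L\int_0^{x(X)}g.$$

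Then $\nabla f(X)=\varepsilon g(x(X))\,uv^\top$. Condition (N) holds because $g$ is 1-Lipschitz. The initial gap is at most

$$\frac{\varepsilon^2}L\Big(\frac{\mu\kappa T}d+\mathcal O(1)\Big)\le\frac{\varepsilon^2}L\Big(\frac K{16}+\mathcal O(1)\Big)\le\delta.$$

The positions $x_t=x(X^t)$ satisfy $x_{t+1}=x_t+\kappa\theta_t/d$. The differences (1) replace $g$ by its average $\hat g$ over a radius $L\tau/(\varepsilon\sqrt{Rr})\le1$. Write $\hat g=\hat g_0+\Psi'$, where $\Psi$ is a multiple of $\cos(x/40)$ with $|\Psi|\le800$. Using the normalized table with $w_t=\hat g(x_t)$,

$$M^t=\alpha\varepsilon\big(q_tuv^\top+Z_t/\sqrt{Rr}\big),\qquad|y_{e,t}|\le120.$$

Let $t'=\lceil500d/\kappa\rceil$. Up to time $t'$ we have $|x_t|\le501$, so $g(x_t)\ge20$ and $\hat g(x_t)\ge20$. If $T\le t'$, we are done. Otherwise we claim that, for $t'\le t\le T$,

$$Q_t:=q_t-\frac{\Psi(x_t)+801}\kappa-\frac{\mu\lambda_t}2\ge0.$$

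This holds at $t'$, since $q_{t'}\ge20\lambda_{t'}$ and $\lambda_{t'}\ge250/\kappa$. If $Q_t\ge0$, then $q_t\ge1/\kappa+\mu\lambda_t/2$. Lemmas 3 and 4(i) then give

$$1-\theta_t\lesssim\frac{\ell(1+\lambda_t)}{rq_t^2}\lesssim\frac\ell{r\mu}.$$

In particular $\theta_t\ge1/2$. So, as long as the claim holds, the position moves right and $\hat g_0(x_{t+1})\ge\mu$. Taylor expansion of $\Psi$ gives

$$Q_{t+1}=\Big(1-\frac\alpha d\Big)Q_t+\frac1d\Big[\hat g_0(x_{t+1})-\frac\mu2+(1-\theta_t)\Psi'(x_{t+1})+\mathcal O\Big(\frac\alpha\kappa+\frac\kappa d\Big)\Big].$$

The bracket is positive by (13), which proves the claim by induction.

After time $t'$, each step therefore advances $x$ by between $\kappa/(2d)$ and $\kappa/d$. While $x_t\le502$ we have $g(x_t)\ge20$, and once $x_t\ge582$ we have $g_0(x_t)=\mu$. Split the traversed range beyond $582$ into intervals of length $40\pi$. On two thirds of each complete interval $|g|\ge9$, so this inequality holds at 40% or more of the steps in that interval. The range $[502,582]$ and the last incomplete interval together take at most $t'$ steps, and the first $t'$ steps all have $|g|\ge9$.

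Thus, on the good event, at least 40% of the iterates have $\|\nabla f(X^t)\|_{\mathcal S_1}\ge9\varepsilon$. The expected norm at the output is at least $1.8\,\varepsilon$, and Theorem 3 follows. ∎
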